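# Privacy-aware Distributed Hypothesis Testing by Multiple Binning without Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer sends a rate-limited message to a detector, which tests a binary hypothesis on the joint law of their observations and should learn little about a latent private variable. We enlarge the single-letter inner bounds of Sreekumar, Cohen and Gündüz on the rate-error exponent-equivocation and rate-error exponent-distortion regions. The new bounds use any number of separately binned auxiliary variables, none of which has to be decodable. Their exponent is at least that of Kochman and Wang and that of Watanabe's sequential scheme, and it can exceed both. It can also be positive under perfect privacy where the earlier inner bound gives zero. For testing against conditional independence, we obtain the exact equivocation region with privacy constraints under both hypotheses, for every type I error level. This result assumes a channel ordering, which holds whenever the alternative merely decouples the tested observation from the other variables. Finally, a counterexample shows that, without the ordering, every finite-letter version of this characterization can fail.

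## I. Introduction

A message that helps a remote party make a statistical decision usually reveals other things too. Sreekumar, Cohen and Gündüz [1] formalized this tension for distributed hypothesis testing (DHT). Their main theorems give achievable trade-offs between the communication rate, the type II error exponent, and the privacy of a latent variable under each hypothesis.

In their scheme, the detector recovers a quantized description of the source under the null hypothesis, and privacy is evaluated as if that description were disclosed. A test does not need this much. It suffices that the message is related to the detector's observation differently under the two hypotheses. We use this freedom to improve both the exponent and the privacy.

### A. Background

Ahlswede and Csiszár [2] gave the first achievable exponent for DHT. It was improved by Han [3] and by Shimokawa, Han and Amari (SHA) [4]. The SHA exponent, which is the one attained in [1], is optimal for testing against conditional independence (TACI) [5]. Weinberger and Kochman [6] analyzed quantization and binning under optimal detection.

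Watanabe [7] improved on SHA for a product source by binning its components separately, and asked for a general scheme based on this idea. Kochman and Wang [8] improved the SHA decision rule. Wang [9] has since argued that their rule is optimal for the SHA encoder. Han's exponent is now known to be optimal for testing against dependence [10].

With privacy constraints, [1] characterizes TACI when the type I error vanishes and privacy is required only under the null hypothesis. The problem with both constraints is left open there. It is also shown in [1] that the region can depend on the type I error level.

Secrecy against an external eavesdropper is studied in [11], [12]. In that model, Faour, Hamad, Sarkiss and Wigger [13] solved testing against independence for every type I error level, with the source itself as the secret. A Gray–Wyner extension of [1] appears in [14].

### Main Contributions

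1. Theorems 3 and 4 give single-letter inner bounds that contain those of [1], even after the exponent of [8] is substituted into them. The gain is strict in the exponent (Example 1) and in privacy (Example 2).
2. Theorem 5 determines how the equivocation region depends on the type I error level, for TACI and for every alternative with full support.
3. Proposition 6 solves the open TACI problem of [1] under a channel ordering, for every type I error level. With only one privacy constraint, under either hypothesis, no ordering is needed.
4. Proposition 7 determines, under a nondegeneracy condition, when perfect privacy is compatible with a positive exponent.
5. Proposition 8 shows that the ordering in Proposition 6 cannot be dropped.

Section II sets up the problem, and Sections III to V present the results. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

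### A. Notations

Alphabets are finite and logarithms are natural. We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. Binary entropy, binary divergence and Hamming distance are $h$, $D_b$ and $d_H$. Empirical conditional entropy is $H_e$. A subscript $j\in\{0,1\}$ on an entropy, mutual information or expectation specifies the hypothesis.

### B. Problem formulation

The triples $(S_i,U_i,V_i)$ are i.i.d. with law $P_{SUV}$ under $\mathsf H_0$ and $Q_{SUV}$ under $\mathsf H_1$. A stochastic encoder maps $U^n$ to a message $M$ with at most $e^{nR}$ values. The detector accepts $\mathsf H_0$ with probability $g_n(M,V^n)$. The type I and type II error probabilities are $\alpha_n$ and $\beta_n$.

Let $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$ be a distortion measure. Define
$$\Gamma_j(X)=\min_\psi \mathbb E_j\,d(S,\psi(X)),\qquad 
\Gamma_j^{(n)}(M)=\sum_{i=1}^n\min_{\psi}\mathbb E_j\,d\big(S_i,\psi(M,V^n,S^{i-1})\big).$$
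The second quantity is the least total distortion under causal disclosure of the private sequence.

Fix $\epsilon\in(0,1)$. A tuple $(R,\kappa,\Lambda_0,\Lambda_1)$ with $R,\kappa\ge0$ is *achievable* if some sequence of codes has $\alpha_n\le\epsilon$,
$$\liminf_n-\tfrac1n\log\beta_n\ge\kappa,\qquad \liminf_n\tfrac1nH_j(S^n|M,V^n)\ge\Lambda_j\quad(j=0,1).$$
The closure of the set of achievable tuples is $\mathcal R_e(\epsilon)$. Replacing the last condition by $\liminf_n\Gamma_j^{(n)}(M)/n\ge\Delta_j$ defines $\mathcal R_d(\epsilon)$. The unnormalized privacy constraints of [1] give the same closures, since $\Lambda_j$ and $\Delta_j$ may be lowered by an arbitrarily small amount.

An *auxiliary variable* $W$ is the output of a channel $P_{W|U}$, the same under both hypotheses, with $(S,V)-U-W$. Han's exponent is
$$E_1(W)=\min\{D(\tilde P_{UVW}\|Q_{UVW}):\tilde P_{UW}=P_{UW},\ \tilde P_{VW}=P_{VW}\}.$$
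By data processing, $E_1(W)\ge D(P_{WV}\|Q_{WV})$. If $P_U=Q_U$, the minimization separates over the values of $W$:
$$E_1(W)=\mathbb E\,\mathsf e(P_{U|W}).\tag{1}$$
Here $\mathsf e(\pi)$ is the least value of $D(\tilde P_{UV}\|\pi Q_{V|U})$ over laws $\tilde P_{UV}$ with the same two marginals as $\pi P_{V|U}$.

Throughout, we put
$$\theta_0=1-\epsilon,\qquad \theta_1=(1-\epsilon)\,\mathbb 1(P_U=Q_U).$$

### C. Relation to Previous Work

The equivocation bound of [1] requires $R\ge I_0(U;W|V)$ and attains the SHA exponent. It charges the leakage $I_j(W;S|V)$ under $\mathsf H_j$, except that nothing leaks under $\mathsf H_1$ when $P_U\ne Q_U$.

Several ingredients of our improvement come from earlier work.

- Separate binning of components is due to Watanabe [7].
- Excluding sequences that are too well correlated with $V^n$ to fall in a bin by chance is the idea of Kochman and Wang [8].
- That a bin index hides information from a party unable to decode it is classical [15], [16]. It is used against an eavesdropper in [11], [12].
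- Binning i.i.d. auxiliary sequences follows [17]; see also [14].
- A change of decodability partway through a causally disclosed block occurs in [18].
- Sending a dummy message with probability $\epsilon$ appears in [1], [13].

The new contributions are the joint analysis of several bin indices with no decodability requirement, the converses, and the examples.

### D. Supporting Results

From [1] we use only the case without binning.

**Lemma 1** ([1, Section III], with $R=I_0(U;W)$)**.** *For every auxiliary $W$ and $\epsilon\in(0,1)$, the region $\mathcal R_e(\epsilon)$ contains all tuples with*
$$R\ge I_0(U;W),\qquad\kappa\le E_1(W),\qquad\Lambda_j\le H_j(S|W,V).$$
*The same holds for $\mathcal R_d(\epsilon)$ with $\Delta_j\le\Gamma_j(W,V)$. If $P_U\neq Q_U$, then $W$ may be omitted from the bounds on $\Lambda_1$ and $\Delta_1$.*

**Lemma 2.** *Let $G$ be the output of any channel with input $U^n$. Then $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R_e(\epsilon)$ if*
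$$nR\ge I_0(U^n;G),\qquad n\kappa\le D(P_{GV^n}\|Q_{GV^n}),\tag{2}$$
$$n\Lambda_j\le nH_j(S|V)-\theta_jI_j(G;S^n|V^n),\quad j=0,1.\tag{3}$$
*Likewise, $(R,\kappa,\Delta_0,\Delta_1)\in\mathcal R_d(\epsilon)$ if (2) holds and*
$$n\Delta_j\le(1-\theta_j)n\Gamma_j(V)+\theta_j\Gamma^{(n)}_j(G),\quad j=0,1.$$

*Proof.* Fix $\epsilon'\in(0,\epsilon)$. Apply Lemma 1 at level $\epsilon-\epsilon'$, with auxiliary $G$, to the source whose letters are $n$-blocks. Leftover samples are ignored.

For distortion, let a reconstruction letter be a list of maps $\psi_i:\mathcal S^{i-1}\to\hat{\mathcal S}$, $i\in[n]$, with distortion $\sum_id(s_i,\psi_i(s^{i-1}))$. Causal estimators for the block source are then exactly those for the original source.

Now, independently and with probability $\epsilon'$, replace the message by a reserved symbol on which the detector rejects $\mathsf H_0$. The type I error is at most $\epsilon$, and the type II error does not increase. The message identifies the branch taken, so equivocation and distortion are the averages of their values on the two branches. Let $\epsilon'\uparrow\epsilon$. ∎

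We also use four standard facts; see [19] for (F2) and [20] for the others.

- **(F1)** For any event $\mathcal A$, $D(P\|Q)\ge P(\mathcal A)\log(1/Q(\mathcal A))-\log2$.
- **(F2)** Any law $\mu$ and any product law $\nu$ on $\mathcal X^n$ have a coupling with $\mathbb E\,d_H\le\sqrt{nD(\mu\|\nu)/2}$.
- **(F3)** If $\mathbb E\,d_H(X^n,\tilde X^n)=o(n)$, then $|H(X^n|C)-H(\tilde X^n|C)|=o(n)$, uniformly in the variable $C$. This follows from Fano's inequality.
- **(F4)** Suppose $Q_{V|U}\ge q_{\min}>0$. Let $\mathcal A^t$ be the Hamming $t$-neighborhood of $\mathcal A\subseteq\mathcal V^n$. If $d_H(u,\tilde u)\le t\le n/2$, then
$$Q^n_{V|U}(\mathcal A^t|u)\le e^{nh(t/n)}\big(|\mathcal V|/q_{\min}^2\big)^t\,Q_{V|U}^n(\mathcal A|\tilde u).$$
To see this, map each point of $\mathcal A^t$ to a nearest point of $\mathcal A$.

## III. Main Results

Let $W=(W_1,\dots,W_k)$ be an auxiliary variable with arbitrarily dependent components, and let $r_1,\dots,r_k\ge0$. For $\mathcal J\subseteq[k]$, write $W_{\mathcal J}=(W_a)_{a\in\mathcal J}$ and $r(\mathcal J)=\sum_{a\in\mathcal J}r_a$. For a subtuple $X$ of $(S,U,V)$, possibly empty, define
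$$\varphi_j(X)=\max_{\mathcal J\subseteq[k]}\big[r(\mathcal J)-H_j(W_{\mathcal J}|X)\big].$$
The choice $\mathcal J=\emptyset$ is allowed, so $\varphi_j(X)\ge0$.

Let $\mathcal L_{\mathcal J}$ be the set of laws $\tilde P_{UVW}$ such that
$$\tilde P_{UW}=P_{UW},\qquad \tilde P_{VW_{\mathcal J}}=P_{VW_{\mathcal J}},\qquad H_{\tilde P}(W_{\mathcal K}|W_{\mathcal J},V)\ge r(\mathcal K)\ \text{ for all }\mathcal K\subseteq\mathcal J^c .$$
With the convention $\min\emptyset=\infty$, put
$$D_{\mathcal J}=\min_{\tilde P\in\mathcal L_{\mathcal J}}D(\tilde P\|Q_{UVW}),\qquad
\kappa^*=\varphi_0(V)+\min_{\mathcal J\subseteq[k]}\big[D_{\mathcal J}-r(\mathcal J)+H_0(W_{\mathcal J}|V)\big].$$

**Theorem 3.** *For arbitrary $P_{SUV}$, $Q_{SUV}$ and $\epsilon\in(0,1)$, we have $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R_e(\epsilon)$ if, for some $k$, $W$ and $r_1,\dots,r_k$,*
$$R\ge\varphi_0(U)-\varphi_0(\emptyset),\qquad\kappa\le\kappa^*,\tag{4}$$
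$$\Lambda_j\le H_j(S|V)-\theta_j\big[\varphi_j(S,V)-\varphi_j(V)\big],\quad j=0,1.\tag{5}$$

For $t\in[0,1]$, let $\mathcal J_j(t)$ maximize
$$r(\mathcal J)-(1-t)H_j(W_{\mathcal J}|V)-tH_j(W_{\mathcal J}|S,V).$$
These are finitely many affine functions of $t$, so we take $\mathcal J_j(t)$ constant on each of finitely many intervals.

**Theorem 4.** *We have $(R,\kappa,\Delta_0,\Delta_1)\in\mathcal R_d(\epsilon)$ if (4) holds and*
$$\Delta_j\le(1-\theta_j)\Gamma_j(V)+\theta_j\int_0^1\Gamma_j\big(W_{\mathcal J_j(t)},V\big)\,dt,\quad j=0,1.\tag{6}$$

Both theorems are proved in Appendix A.

To compare them with earlier bounds, take $k=1$.

- If $R\ge I_0(U;W)$, any $r_1>H_0(W)$ gives $\kappa^*=E_1(W)$.
- If $I_0(U;W|V)\le R<I_0(U;W)$, take $r_1=H_0(W|U)+R$. Then
$$\kappa^*=\min\{E_1(W),\ R-I_0(U;W|V)+D_\emptyset\}.\tag{7}$$

The entropy constraint in $\mathcal L_\emptyset$ now reads $I_{\tilde P}(W;V)\le I_0(U;W)-R$, so (7) is the exponent of [8]. The exponent of [1] has the weaker constraint $I_{\tilde P}(W;V)\le I_0(W;V)$ and is therefore no larger. Moreover,
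$$\varphi_j(S,V)-\varphi_j(V)=\min\big\{I_j(W;S|V),\ (r_1-H_j(W|S,V))^+\big\},$$
and the right side of (6) is at least $\Gamma_j(W,V)$. When $\theta_1=0$, the bounds under $\mathsf H_1$ coincide with those of [1]. Hence Theorems 3 and 4 contain both main theorems of [1]. They also allow $R<I_0(U;W|V)$.

For a product of two testing problems, use one auxiliary per component. Then $\varphi_0$ is additive, and the component marginals of any $\tilde P\in\mathcal L_{\mathcal J}$ satisfy the component constraints. Divergence from a product law is at least the sum of the marginal divergences. So $\kappa^*$ is at least the sum of the component exponents, which covers the sequential scheme of [7].

The next example improves on both [7] and [8] without any privacy constraint. We make no comparison with the bound of [6].

**Example 1.** Let $U=(U_1,U_2)$ be uniform on $\{0,1\}^2$, and let $V=U\oplus N$ with $N$ independent of $U$. On $(00,01,10,11)$, the law of $N$ is
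$$p=\tfrac1{16}(9,1,5,1)\ \text{ under }\mathsf H_0,\qquad q=\tfrac1{16}(9,3,3,1)\ \text{ under }\mathsf H_1.$$
Under $q$, the two noise bits are independent with mean $1/4$. Under $p$, they are dependent with means $3/8$ and $1/8$. Put $a_1=D_b(\frac38\|\frac14)$ and $a_2=D_b(\frac18\|\frac14)$. The centralized exponent is
$$D:=D(p\|q)=a_1+a_2+I_0(N_1;N_2)=H(q)-H(p).$$
The last equality holds because $N_1+N_2$ has the same mean under $p$ and $q$.

*At rate $R=H(q)-a_1$, Theorem 3 attains $D$, whereas the exponents of [1], [8] and the componentwise scheme of [7] are strictly smaller.*

*Proof.* Take $W_1=U_1$, $W_2=U_2$, $r_1=h(3/8)$ and $r_2=h(1/8)+a_2$. Then $r_1+r_2=R$ and $\varphi_0(V)\ge R-H(p)=D-a_1$.

Under every $\tilde P\in\mathcal L_{\mathcal J}$, the mean of $N_1$ is at least $3/8$. If $1\in\mathcal J$, this follows from the marginal constraint. Otherwise it follows from
$$H_{\tilde P}(N_1)\ge H_{\tilde P}(U_1|W_{\mathcal J},V)\ge h(3/8).$$
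Since $q$ is a product law, we obtain
$$D_\emptyset\ge a_1,\qquad D_{\{1\}}\ge a_1,\qquad D_{\{2\}}\ge a_1+a_2,\qquad D_{\{1,2\}}=D.$$
The corresponding values of $r(\mathcal J)-H_0(W_{\mathcal J}|V)$ are $0$, $0$, $a_2$ and $D-a_1$. Thus $\kappa^*\ge D$.

Testing the two components separately gives at most $a_1+a_2<D$.

It remains to bound the exponent of [8] uniformly over $W$. Suppose first that $H(U|W)\le a_1/2$. Then $I(U;W)\ge I_1(U;W|V)>R$. So binning is required, $Q_{UVW}\in\mathcal L_\emptyset$, and (7) is at most
$$R-I_0(U;W|V)\le R-H(p)+a_1/2=D-a_1/2.$$

For the remaining $W$, we quantify the argument of [7, Proposition 2]. The function $\lambda=\log(p/q)$ has a unique maximizer. Hence, for $u\ne u'$, the difference $\lambda(v\oplus u)-\lambda(v\oplus u')$ is positive at some $v$ and negative at some $v'$.

Starting from $\pi P_{V|U}$, move mass $t\min\{\pi(u),\pi(u')\}$ from $(u,v)$ to $(u,v')$, and the same mass from $(u',v')$ to $(u',v)$. Both marginals are preserved. For a small fixed $t$, Taylor's formula gives
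$$\mathsf e(\pi)\le D-c\min\{\pi(u),\pi(u')\},$$
with $c>0$ independent of $\pi$. If $H(U|W)>a_1/2$, the expected second-largest mass of $P_{U|W}$ is bounded away from zero. By (1), $E_1(W)$ is then bounded away from $D$. ∎

The factor $1-\epsilon$ in (5) is the true dependence on the type I error level. Recall that TACI means $V=(Y,Z)$ and $Q_{UYZ}=P_{UZ}P_{Y|Z}$, with arbitrary conditional laws for $S$.

**Theorem 5.** *Suppose that $Q_{UV}$ has full support, or that the problem is TACI. Then $\mathcal R_e(\epsilon)$ is the closure of the set of tuples satisfying (2) and (3) for some $n$ and $G$. In particular, whether*
$$\big(R,\ \kappa,\ H_0(S|V)-(1-\epsilon)L_0,\ H_1(S|V)-(1-\epsilon)L_1\big)\in\mathcal R_e(\epsilon)$$
*does not depend on $\epsilon\in(0,1)$.*

The proof is in Appendix B.

## IV. Optimality Results for Special Cases

### A. TACI with Privacy Constraints under Both Hypotheses

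Let $\mathcal R^*(\epsilon)$ be the set of tuples for which some auxiliary $W$ satisfies
$$0\le\kappa\le I_0(W;Y|Z),\tag{8}$$
$$R\ge\kappa+I_0(W;U|V),\tag{9}$$
$$\Lambda_0\le H_0(S|V)-(1-\epsilon)I_0(W;S|V),\tag{10}$$
$$\Lambda_1\le H_1(S|V)-(1-\epsilon)\big[\kappa-I_0(W;Y|Z)+I_1(W;S|V)\big]^+.\tag{11}$$
Besides $P_U$, only four averages over $W$ must be preserved. By the support lemma [20], $|\mathcal W|\le|\mathcal U|+3$ suffices, and $\mathcal R^*(\epsilon)$ is closed.

For channels with input $(u,z)$, write $K\succeq K'$ if $K$ is less noisy than $K'$ for each $z$. That is, for every law of $(X,U)$ with $U$ supported on $\{u:P_{UZ}(u,z)>0\}$, the output of $K(\cdot|U,z)$ carries at least as much information about $X$ as the output of $K'(\cdot|U,z)$.

**Proposition 6.** *For TACI and every $\epsilon\in(0,1)$, we have $\mathcal R^*(\epsilon)\subseteq\mathcal R_e(\epsilon)$. Equality holds under either of the conditions*
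$$\text{(a)}\ \ P_{SY|UZ}\succeq Q_{SY|UZ},\qquad\qquad\text{(b)}\ \ Q_{SY|UZ}\succeq P_{Y|UZ}.$$
*Without any condition, the two regions contain the same tuples with $\Lambda_0\le0$ or $\Lambda_1\le0$.*

Condition (a) holds whenever $Q_{SUYZ}=P_{SUZ}P_{Y|Z}$, since the second channel is then obtained from the first by redrawing $Y$ given $Z$. This covers both examples in Section IV of [1]. Condition (a) also holds when $S=U$.

*Proof. Achievability.* In Theorem 3, take $k=1$ and $r_1=H_0(W|V)+\kappa$. Then
$$\varphi_0(V)=\kappa,\qquad\varphi_0(U)=\kappa+I_0(W;U|V),\qquad\varphi_0(S,V)=\kappa+I_0(W;S|V).$$
Since $E_1(W)\ge I_0(W;Y|Z)$, (8) gives $\kappa^*\ge\kappa$. It also gives $r_1\le H_0(W|Z)=H_1(W|V)$, so $\varphi_1(V)=0$. Finally, $\varphi_1(S,V)$ equals the positive part in (11).

*Converse.* By Theorem 5 and the cardinality bound, it suffices to treat tuples satisfying (2) and (3).

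Work under $\mathsf H_0$. Adjoin variables $T_i$, generated from $(U_i,Z_i)$ through $Q_{SY|UZ}$ with independent randomness. Under $\mathsf H_1$, $Y$ is independent of $U$ given $Z$. Consequently,
$$I_1(G;S^n|V^n)=I(G;T^n|Z^n),\qquad I_1(W;S|V)=I(W;T|Z),$$
$$D(P_{GV^n}\|Q_{GV^n})=I(G;Y^n|Z^n)=:n\kappa'.$$
As $\kappa\le\kappa'$, conditions (8)–(11) follow respectively from
$$\kappa'\le I(W;Y|Z),\tag{12}$$
$$I(G;U^n)\ge n[\kappa'+I(W;U|V)],\tag{13}$$
$$I(G;S^n|V^n)\ge nI(W;S|V),\tag{14}$$
$$I(G;T^n|Z^n)\ge n[\kappa'-I(W;Y|Z)+I(W;T|Z)].\tag{15}$$

We take $W=(W_\tau,\tau)$, where $\tau$ is independent and uniform on $[n]$, for two choices of $W_i$. In both, $W_i$ consists of $G$ and variables from times other than $i$. Hence $W_i-U_i-(S_i,V_i,T_i)$, and $W$ is an auxiliary variable.

*First choice:* $W_i=(G,Z^{i-1},Z_{i+1}^n,Y^{i-1},T_{i+1}^n)$.

The bound $H(Y^n|G,Z^n)\ge\sum_iH(Y_i|W_i,Z_i)$ gives (12). Next,
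$$I(G;U^n)\ge I(G;U^n|Z^n)=n\kappa'+I(G;U^n|V^n),$$
$$H(U^n|G,V^n)=\sum_iH(U_i|G,V^n,U_{i+1}^n,T_{i+1}^n)\le\sum_iH(U_i|W_i,V_i).$$
Together these give (13). The Csiszár sum identity, in the telescoping form
$$\begin{aligned}H(T^n|G,Z^n)-H(Y^n|G,Z^n)&=\sum_i\big[H(Y^{i-1},T_i^n|G,Z^n)-H(Y^i,T_{i+1}^n|G,Z^n)\big]\\&=\sum_i\big[H(T_i|W_i,Z_i)-H(Y_i|W_i,Z_i)\big],\end{aligned}\tag{16}$$
gives (15) with equality.

Under (a), we also have
$$H(S^n|G,V^n)=\sum_iH\big(S_i|G,Z^n,Y^i,(S,Y)_{i+1}^n\big)\le\sum_iH(S_i|G,Z^n,Y^i,T_{i+1}^n),$$
which gives (14). To justify the inequality, replace $(S_l,Y_l)$ by $T_l$ for one $l>i$ at a time. Fix the other conditioning variables, which include $Z_l$. Both outputs then depend on $S_i$ only through $U_l$, via the two channels in (a). So the replacement cannot lower the entropy.

*Second choice:* $W_i=(G,Z^{i-1},Z_{i+1}^n,Y^{i-1})$.

Now (12) holds with equality, and (13) and (14) follow by dropping conditioning variables. Under (b), the same replacement argument gives
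$$H(T^n|G,Z^n)=\sum_iH(T_i|G,Z^n,T^{i-1})\le\sum_iH(T_i|W_i,Z_i),$$
which proves (15).

Finally, given (8), the right sides of (10) and (11) are nonnegative. Thus the first choice suffices without (a) when $\Lambda_0\le0$. The second suffices without (b) when $\Lambda_1\le0$. ∎

### B. Perfect privacy

As in [1], *perfect privacy under $\mathsf H_j$* means $\Lambda_j=H_j(S|V)$, that is, zero leakage rate.

**Proposition 7.** *Let $P_U=Q_U$ and $P_V=Q_V$, and let $Q_{UV}$ have full support. Fix $j\in\{0,1\}$. Assume that every auxiliary with $I_j(W;S|V)=0$ also has $I_j(W;V)=0$. Then, for any $R>0$ and $\epsilon\in(0,1)$, a positive exponent is compatible with perfect privacy under $\mathsf H_j$ if and only if some auxiliary satisfies*
$$I_{1-j}(W;V)>I_j(W;S,V).\tag{17}$$

The assumption holds, for instance, if $U$ and $V$ are independent under $\mathsf H_j$.

*Proof. Sufficiency.* Erasing $W$ independently scales both sides of (17), and also $I(U;W)$, by the same factor. We may therefore assume $I(U;W)\le R$. Take $k=1$ and
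$$H_{1-j}(W|V)<r_1<H_j(W|S,V).$$
The rate condition holds, and $\varphi_j(S,V)=\varphi_j(V)=0$. Also,
$$\kappa^*\ge\min\{E_1(W),\ \varphi_0(V)+D_\emptyset\}.$$
Here $E_1(W)>0$, because $P_{WV}\ne Q_{WV}$. If $j=1$, then $\varphi_0(V)>0$. If $j=0$, then $Q_{UVW}$ lies outside the compact set $\mathcal L_\emptyset$, so $D_\emptyset>0$.

*Necessity.* Suppose (17) fails for every $W$, and let $\kappa$ be compatible with perfect privacy. For any $\delta>0$ and all large $n$, there is a code with
$$\alpha_n\le\epsilon,\qquad\beta_n\le e^{-n(\kappa-\delta)},\qquad I_j(M;S^n|V^n)\le n\delta.$$
Under $\mathsf H_j$, the auxiliary $W=(M,V^{\tau-1},\tau)$ satisfies $I_j(W;S|V)\le\delta$ and $I_j(M;V^n)=nI_j(W;V)$. By the support lemma, compactness and the assumption,
$$I_j(M;S^n,V^n)\le n\eta,$$
where $\eta=\eta(\delta)>0$ tends to zero with $\delta$.

Apply (16), with $Z$ constant, to the channel $U\to V$ of $\mathsf H_{1-j}$ and the channel $U\to(S,V)$ of $\mathsf H_j$. Since (17) fails, we get $I_{1-j}(M;V^n)\le I_j(M;S^n,V^n)$. So $I(M;V^n)\le n\eta$ under both hypotheses.

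The laws of $M$ and of $V^n$ do not depend on the hypothesis. Apply (F2) conditionally on $M$, under each hypothesis, with $\nu=P_V^n$. This couples $P_{MV^n}$ and $Q_{MV^n}$ with equal messages and expected Hamming distance at most $n\sqrt{2\eta}$.

Let $c=(1-\epsilon)/2$ and $\mathcal A_m=\{v:g_n(m,v)\ge c\}$. Then $P(V^n\in\mathcal A_M)\ge c$ and $Q(V^n\in\mathcal A_M)\le\beta_n/c$. With $s=2\sqrt{2\eta}/c$, Markov's inequality gives $Q(V^n\in\mathcal A_M^{ns})\ge c/2$. For small $\delta$, (F4) now yields
$$\kappa-\delta\le h(s)+s\log(|\mathcal V|/q_{\min}^2).$$
Letting $\delta\to0$ gives $\kappa=0$. ∎

**Example 2.** Let $0<p<s<1/2$. Let $U$ be a uniform bit, and let $S$ be its output through a binary symmetric channel with crossover probability $s$. Under $\mathsf H_j$, $V$ is an independent uniform bit. Under $\mathsf H_{1-j}$, $V$ is the output of $U$ through an independent binary symmetric channel with crossover probability $p$.

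Take $W=U$ and $r_1=R=h(s)$. Theorem 3 gives perfect privacy under $\mathsf H_j$, with
$$\kappa=D_b(s\|p)\ \text{ if }j=0,\qquad\qquad\kappa=h(s)-h(p)\ \text{ if }j=1.$$
For $j=0$, this is because $\mathcal L_\emptyset$ consists of the symmetric laws with crossover probability in $[s,1-s]$. For $j=1$, we have $D_\emptyset=0$ and $\varphi_0(V)=h(s)-h(p)$.

The second exponent is optimal for every $\epsilon$ and every $R\ge h(s)$. Indeed, $S$ is stochastically degraded with respect to $V$ under $\mathsf H_0$. Hence $I_0(W;V)-I(W;S)\le h(s)-h(p)$ for all $W$, and (11) applies.

In both cases the inner bound of [1], and its closure, gives only $\kappa=0$. This remains so with the exponent of [8] and the dummy message of [13]. In those bounds, vanishing leakage forces $I(W;S)\to0$, so $P_{U|W}$ tends to the uniform law in probability. The function $\mathsf e$ is bounded and tends to zero at the uniform law. Thus $E_1(W)\to0$ by (1).

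In particular, the inner bound of [1] is not tight even for testing against independence with vanishing type I error.

## V. A Counterexample without the Ordering

Let $\mathcal R_m^*(\epsilon)$ be the region (8)–(11) for $m$-blocks of the source, scaled by $1/m$. It is contained in $\mathcal R_e(\epsilon)$.

Let $Z$ be constant, and let $U=(A,A')$ be uniform on $\{\pm1\}^2$.

- Under $\mathsf H_0$, $Y=AN$ and $S=A'N'$. Here $N$ and $N'$ are signs with means $1/3$ and $1/4$, independent of each other and of $U$.
- Under $\mathsf H_1$, $Y$ is an independent uniform sign. The variable $S$ equals $A$ or $A'$ according to an independent fair coin. We denote this version of $S$ by $T$.

**Proposition 8.** *For this source, $\mathcal R_m^*(\epsilon)\ne\mathcal R_e(\epsilon)$ for every $m\ge1$ and $\epsilon\in(0,1)$.*

*Proof.* We first find $c_m<\infty$ such that every auxiliary $W$ for $U^m$ satisfies
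$$I_0(W;Y^m)-I(W;T^m)\le c_mI_0(W;S^m|Y^m).\tag{18}$$

For a law $\pi$ of $U^m$, let $\pi'$ keep the marginal of $A^m$ and make $A'^m$ independent and uniform. Let $D_Y(\pi)$ and $D_T(\pi)$ be the divergences from uniform of the induced laws of $Y^m$ (under $\mathsf H_0$) and of $T^m$.

The three mutual informations in (18) are the averages, over the posteriors $\pi=P_{U^m|W}$, of
$$D_Y(\pi),\qquad D_T(\pi),\qquad D(\pi_{Y^mS^m}\|\pi'_{Y^mS^m}).$$
The channel $U^m\to(Y^m,S^m)$ has an invertible matrix. By Pinsker's inequality, the last divergence is at least a positive constant times $\|\pi-\pi'\|^2$. It therefore suffices to prove
$$D_Y(\pi)-D_T(\pi)\le C\|\pi-\pi'\|^2\tag{19}$$
for some $C$ depending only on $m$.

Suppose that $\pi_l$ violates (19) with $C=l$. Along a subsequence, $\pi_l\to\pi$ with $\pi=\pi'$ and $D_Y(\pi)\ge D_T(\pi)$.

Under any law of the form $\pi'$, $T^m$ is distributed as $A^m$ multiplied by independent signs of mean $1/2$. Hence $Y^m$ is distributed as $T^m$ multiplied by independent signs of mean $2/3$. The latter channel has positive entries, so it strictly decreases every nonzero divergence. It follows that the limit $\pi$ makes $T^m$ uniform, and so $\pi$ is uniform.

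Let $\chi_Y^2$ and $\chi_T^2$ be the corresponding chi-square divergences from uniform. The noise of mean $2/3$ shrinks each nonconstant Fourier coefficient by a factor of at most $2/3$. Thus
$$\chi_Y(\pi_l)=\chi_Y(\pi_l')\le\tfrac23\chi_T(\pi_l')\le\tfrac23\chi_T(\pi_l)+O(\|\pi_l-\pi_l'\|).$$
Squaring gives $\chi^2_Y(\pi_l)\le\frac89\chi_T^2(\pi_l)+O(\|\pi_l-\pi_l'\|^2)$. Near the uniform law, $D=(\frac12+o(1))\chi^2$. So $\pi_l$ satisfies (19) with a fixed constant for large $l$, a contradiction. This proves (18).

Write $\ell_j=H_j(S|V)-\Lambda_j$. By (10), (11) and (18), every point of $\mathcal R_m^*(\epsilon)$ satisfies
$$(1-\epsilon)\kappa\le\ell_1+c_m\ell_0.\tag{20}$$

Now let $G$ equal $\prod_{i=1}^nA_i$ or $-\prod_{i=1}^nA_i'$, according to an independent fair coin. Since $\mathbb E[A_i|T_i]=\mathbb E[A_i'|T_i]$, we have $\mathbb E[G|T^n]=0$. Hence $I_1(G;S^n|Y^n)=0$. Also,
$$\mathbb E_0[G|Y^n,S^n]=\tfrac12\Big(3^{-n}\prod_iY_i-4^{-n}\prod_iS_i\Big).$$
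Pinsker's inequality and the bound $D\le\chi^2$ give
$$I_0(G;Y^n)\ge9^{-n}/8,\qquad I_0(G;S^n|Y^n)\le16^{-n}.$$
By Lemma 2, $\mathcal R_e(\epsilon)$ contains a point with
$$\kappa=\frac{9^{-n}}{8n},\qquad \ell_0=\frac{(1-\epsilon)16^{-n}}n,\qquad\ell_1=0.$$
This point violates (20) once $(16/9)^n>8c_m$. ∎

## VI. Conclusions

Binning several auxiliary variables separately, without requiring that they be decoded, improves both the exponent and the privacy in the main theorems of [1]. The equivocation bound is exact for TACI under a channel ordering, with both privacy constraints and at every type I error level.

For unordered TACI with both constraints, Theorem 5 gives only a multi-letter description. Proposition 8 excludes every finite-letter version of (8)–(11), but it does not exclude a single-letter formula of another form. That question remains open, as does a converse for distortion under the alternative hypothesis.

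## Appendix A: Proof of Theorems 3 and 4

We construct a channel $U^n\to G$, evaluate the quantities in Lemma 2, and let $n\to\infty$. Call a tuple of sequences *typical* if its joint type is entrywise within $\delta_n=n^{-1/3}$ of the corresponding marginal of $P_{UVW}$.

**Construction.** Generate $W^n$ from $U^n$ through the memoryless channel $P_{W|U}$. Independently of everything else, draw independent, uniformly random functions
$$C_a:\mathcal W_a^n\to\big[\lceil e^{nr_a}\rceil\big],\qquad a\in[k].$$
Put $K_a=C_a(W_a^n)$, and let $B$ be the indicator that $(U^n,W^n)$ is typical. Set $G=(C,K,B)$, where $C=(C_a)_a$ and $K=(K_a)_a$.

For sequences $w,\tilde w\in\mathcal W^n$, their *agreement set* is $\{a:\tilde w_a=w_a\}$. If this set is $\mathcal J$ and $\mathcal K\subseteq\mathcal J^c$, then
$$\Pr\big[C_a(\tilde w_a)=C_a(w_a)\text{ for all }a\in\mathcal K\big]\le e^{-nr(\mathcal K)}.\tag{21}$$

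**Entropy of the bin indices.** Let $X^n=(X_1,\dots,X_n)$, where $X_i$ is a subtuple of $(S_i,U_i,V_i)$ whose choice may depend on $i$. Under either hypothesis, we claim that
$$H(K|C,X^n)=\min_{\mathcal J}\big[H(W_{\mathcal J}^n|X^n)+nr(\mathcal J^c)\big]+O(\sqrt n).\tag{22}$$

The upper bound holds because $K_{\mathcal J}$ is a function of $(C,W^n_{\mathcal J})$. For the lower bound, let $p$ denote conditional probability under the given hypothesis. Jensen's inequality over $C$ and (21) give
$$\begin{aligned}H(K|C,X^n)&=\mathbb E\Big[-\log\sum_{\tilde w}p(\tilde w|X^n)\,\mathbb 1\big(C(\tilde w)=C(W^n)\big)\Big]\\
&\ge\mathbb E\Big[-\log\sum_{\mathcal J}p(W_{\mathcal J}^n|X^n)e^{-nr(\mathcal J^c)}\Big]\\
&\ge\mathbb E\min_{\mathcal J}\big[-\log p(W_{\mathcal J}^n|X^n)+nr(\mathcal J^c)\big]-k\log2.\end{aligned}$$
Each $-\log p(W_{\mathcal J}^n|X^n)$ is a sum of $n$ independent terms of bounded variance. Exchanging the expectation and the minimum therefore costs $O(\sqrt n)$. This proves (22).

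**Rate and equivocation.** The functions $C$ are independent of the sources, and the bit $B$ changes any mutual information by at most $\log2$. Hence (22) gives
$$I_0(U^n;G)=n[\varphi_0(U)-\varphi_0(\emptyset)]+O(\sqrt n),$$
$$I_j(G;S^n|V^n)=n[\varphi_j(S,V)-\varphi_j(V)]+O(\sqrt n).$$

**Distortion.** Work under $\mathsf H_j$, and suppose $\mathcal J_j(t)=\mathcal J$ on $(t_1,t_2)$. By continuity, $\mathcal J$ is also a maximizer at $t_2$. Let $m=\lfloor nt_2\rfloor$. For the side information $(V^n,S^m)$, the set $\mathcal J$ attains the minimum in (22) up to $O(1)$. Therefore
$$H(K|C,W^n_{\mathcal J},V^n,S^m)\ge H(K|C,V^n,S^m)-H(W^n_{\mathcal J}|V^n,S^m)\ge nr(\mathcal J^c)-O(\sqrt n).$$
On the other hand, $H(K|C,W_{\mathcal J}^n,V^n)\le nr(\mathcal J^c)+O(1)$. It follows that
$$\sum_{i\le m}\iota_i=O(\sqrt n),\qquad\text{where }\ \iota_i:=I(G;S_i|W^n_{\mathcal J},V^n,S^{i-1}).$$

Given $(W^n_{\mathcal J},V^n,S^{i-1})$, the law of $S_i$ depends only on the $i$th letters of $W_{\mathcal J}^n$ and $V^n$. By Pinsker's inequality, every estimator of $S_i$ from $(G,W^n_{\mathcal J},V^n,S^{i-1})$ has expected distortion at least
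$$\Gamma_j(W_{\mathcal J},V)-d_{\max}\sqrt{\iota_i/2}.$$
Sum over $nt_1<i\le m$, apply the Cauchy–Schwarz inequality, and then sum over the intervals. This gives
$$\Gamma_j^{(n)}(G)\ge n\int_0^1\Gamma_j(W_{\mathcal J_j(t)},V)\,dt-O(n^{3/4}).$$

**Error exponent.** Define
$$f(w,v)=Q(W^n=w,V^n=v,B=1),\qquad F(c,b,v)=\sum_{\tilde w:\,c(\tilde w)=b}f(\tilde w,v).$$
Thus $F(c,b,v)=Q(K=b,V^n=v,B=1\,|\,C=c)$. Fix any real number
$$\mu<\min_{\mathcal J}\big[D_{\mathcal J}+H_0(W_{\mathcal J},V)+r(\mathcal J^c)\big]=\kappa^*+\sigma,$$
where $\sigma:=H_0(V)+r([k])-\varphi_0(V)$. We first show that
$$P\big(F(C,K,V^n)\le e^{-n\mu}\big)\to1.\tag{23}$$

It suffices to condition on a typical value $(w,v)$ of $(W^n,V^n)$. All bounds below are uniform in this value. Call a sequence $\tilde w$, whose agreement set with $w$ is $\mathcal J$, *rare* if
$$H_e(\tilde w_{\mathcal K}|w_{\mathcal J},v)<r(\mathcal K)-\delta_n\quad\text{for some }\mathcal K\subseteq\mathcal J^c.$$
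For given $\mathcal J$ and $\mathcal K$, at most $\mathrm{poly}(n)\,e^{n(r(\mathcal K)-\delta_n)}$ tuples $\tilde w_{\mathcal K}$ satisfy this inequality. Take a union bound over these tuples and use (21). The probability that some rare $\tilde w$ has $C(\tilde w)=C(w)$ is then at most $\mathrm{poly}(n)\,e^{-n\delta_n}$, which tends to zero.

Next consider the non-rare $\tilde w$ with agreement set $\mathcal J$. This includes $\tilde w=w$, for $\mathcal J=[k]$. By (21), their expected contribution to $F$ is at most $e^{-nr(\mathcal J^c)}\sum_{\tilde w}f(\tilde w,v)$.

Expand $f(\tilde w,v)$ as a sum over those $u$ for which $(u,\tilde w)$ is typical. Group the terms by the joint type $\tilde P$ of $(u,v,\tilde w)$. Each term equals
$$\exp\big(-n[H_{\tilde P}(U,V,W)+D(\tilde P\|Q_{UVW})]\big),$$
and there are at most $\exp(nH_{\tilde P}(U,W_{\mathcal J^c}|W_{\mathcal J},V))$ terms of type $\tilde P$. The expected contribution is therefore at most
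$$\mathrm{poly}(n)\,\max_{\tilde P}\exp\big(-n[D(\tilde P\|Q_{UVW})+H_{\tilde P}(W_{\mathcal J},V)+r(\mathcal J^c)]\big).$$

Every type occurring here satisfies the constraints of $\mathcal L_{\mathcal J}$ up to $O(\delta_n)$. So every limit point of such types lies in $\mathcal L_{\mathcal J}$. If that set is empty, no such types exist for large $n$. By compactness and lower semicontinuity of divergence, the displayed bound is $o(e^{-n\mu})$. Markov's inequality now proves (23).

Let $\mathcal J^*$ attain the maximum defining $\varphi_0(V)$. Let $\mathcal A$ be the event that all three of the following hold:

1. $B=1$;
2. $F(C,K,V^n)\le e^{-n\mu}$;
3. some $w_{\mathcal J^*}$ jointly typical with $V^n$ satisfies $C_a(w_a)=K_a$ for all $a\in\mathcal J^*$.

This event is determined by $(G,V^n)$, and $P(\mathcal A)\to1$. For each value of $C$, the number of values of $(K,V^n)$ satisfying the third condition is at most
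$$\exp\big(n[H_0(W_{\mathcal J^*},V)+r([k]\setminus\mathcal J^*)]+o(n)\big)=e^{n\sigma+o(n)}.$$
The first two conditions then give $Q(\mathcal A)\le e^{-n(\mu-\sigma)+o(n)}$. Since $\mu<\kappa^*+\sigma$ was arbitrary, (F1) yields
$$\liminf_n\tfrac1nD(P_{GV^n}\|Q_{GV^n})\ge\kappa^*.$$

Both theorems now follow from Lemma 2, because the regions are closed. ∎

## Appendix B: Proof of Theorem 5

One inclusion is Lemma 2. For the other, we condition on an event of probability about $1-\epsilon$, as in [13]. We then restore the i.i.d. source law by a coupling. The full-support case also uses the blowing-up idea of [2].

Take codes achieving $(R,\kappa,\Lambda_0,\Lambda_1)$, and fix $0<\delta<(1-\epsilon)/2$. Let
$$\mathcal A=\{(m,v):g_n(m,v)\ge\delta\},$$
with sections $\mathcal A_m$. Then $P(\mathcal A)\ge1-\epsilon-\delta$ and $Q(\mathcal A)\le\beta_n/\delta$. The event
$$\mathcal E=\big\{P^n_{V|U}(\mathcal A_M|U^n)\ge\delta\big\}$$
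depends only on $(U^n,M)$. Its probability under $\mathsf H_0$ is $\rho\ge1-\epsilon-2\delta$.

**The channel.** Let $(\tilde U^n,\tilde M)$ have the law of $(U^n,M)$ given $\mathcal E$ under $\mathsf H_0$. This law is at most $P_{U^nM}/\rho$ pointwise. By (F2), we can couple the pair with $U^n\sim P_U^n$ so that $\mathbb E\,d_H(U^n,\tilde U^n)=O(\sqrt n)$. Put
$$t=n^{2/3},\qquad B=\mathbb 1\big(d_H(U^n,\tilde U^n)\le t\big),\qquad G=(\tilde M,B).$$
The conditional law of $G$ given $U^n$ is our channel. On inputs outside the support of $P_U^n$, it outputs a fixed message and $B=0$. Clearly $I_0(U^n;G)\le nR+\log2$.

**Privacy.** If $\theta_j=0$, then (3) is immediate. Otherwise $U^n\sim P_U^n$ under $\mathsf H_j$.

Pass $U^n$ and $\tilde U^n$ through the channel $U\to(S,V)$ of $\mathsf H_j$, using the same output wherever the inputs agree. Call the second output $(\tilde S^n,\tilde V^n)$. Then $(\tilde M,\tilde S^n,\tilde V^n)$ has the law of $(M,S^n,V^n)$ given $\mathcal E$. Conditioning on the indicator of $\mathcal E$ raises a mutual information by at most $\log 2$, so
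$$\rho\,I(\tilde M;\tilde S^n|\tilde V^n)\le I_j(M;S^n|V^n)+\log2.$$
Together with (F3), this gives
$$I_j(G;S^n|V^n)\le\frac{n[H_j(S|V)-\Lambda_j]}{1-\epsilon-2\delta}+o(n).\tag{24}$$

**Error exponent.** Work under $\mathsf H_0$. Given $(\tilde U^n,\tilde M)$, let $\hat V^n$ have the law $P^n_{V|U}(\cdot|\tilde U^n)$ conditioned on $\mathcal A_{\tilde M}$. Its divergence from the unconditioned product law is at most $\log(1/\delta)$. Using (F2) to couple $\hat V^n$ with $\tilde V^n$, we obtain
$$\mathbb E\,d_H(V^n,\hat V^n)=O(\sqrt n),\qquad(\tilde M,\hat V^n)\in\mathcal A,\qquad P_{\tilde M\hat V^n}\le\frac{P_{MV^n}}{\rho\delta}.\tag{25}$$

*TACI.* Here $Q_{MV^n}=P_{MZ^n}P_{Y|Z}^n$. By (25),
$$\begin{aligned}\log\frac1{Q(\mathcal A)}&\le D(P_{\tilde M\hat V^n}\|Q_{MV^n})\\
&=I(\tilde M;\hat Y^n|\hat Z^n)+D(P_{\tilde M\hat Z^n}\|P_{MZ^n})+D(P_{\hat Y^n|\hat Z^n}\|P_{Y|Z}^n\,|\,P_{\hat Z^n})\\
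&\le I(\tilde M;\hat Y^n|\hat Z^n)+2\log\frac1{\rho\delta}.\end{aligned}$$
By (F3), it follows that
$$D(P_{GV^n}\|Q_{GV^n})=I_0(G;Y^n|Z^n)\ge n\kappa-o(n).$$

*Full support.* Let $\mathcal A'=\{B=1,\ V^n\in\mathcal A^t_{\tilde M}\}$. By (25) and Markov's inequality, $P(\mathcal A')\to1$.

Put $\lambda(u)=Q_U^n(u)/P_U^n(u)$ on the support of $P_U^n$. Its single-letter factors are bounded above and away from zero. Hence $\lambda(u)\le e^{O(t)}\lambda(\tilde u)$ whenever $d_H(u,\tilde u)\le t$. Write $\Pr$ for the law of $(U^n,\tilde U^n,\tilde M)$. Then (F4) gives
$$\begin{aligned}Q(\mathcal A')&=\sum_{u,\tilde u,m:\ d_H(u,\tilde u)\le t}\Pr(u,\tilde u,m)\,\lambda(u)\,Q^n_{V|U}(\mathcal A_m^t|u)\\
&\le e^{o(n)}\sum_{\tilde u,m}\Pr(\tilde u,m)\,\lambda(\tilde u)\,Q^n_{V|U}(\mathcal A_m|\tilde u)\\
&\le e^{o(n)}Q(\mathcal A)/\rho.\end{aligned}$$
By (F1), again $D(P_{GV^n}\|Q_{GV^n})\ge n\kappa-o(n)$.

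Combine these bounds with (24) and the rate bound. Letting $n\to\infty$ and then $\delta\to0$ shows that the given tuple is a limit of tuples satisfying (2) and (3). ∎
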